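# Factorization of discontinuous functions with the fewest step functions

Claude

*Autonomous unpublished manuscript*

**Abstract** In global optimization, a discontinuous function is written as a sequence of elementary operations, some of which are step functions. It is shown that the number of steps can be bounded in terms of the number of variables alone, at polynomial cost. Any expression in $n$ variables built from rational constants, arithmetic operations and arbitrarily nested steps is converted in polynomial time into an equivalent one with arithmetic operations, absolute values and $\lceil\log_2(n+1)\rceil$ steps. This bound is sharp. When the domain is compact and the data are definable in an o-minimal structure, each individual function is rewritten, with polynomial length, using the least number of steps that its topology permits. That construction also uses two monotone univariate functions and continuous operations of the form $c\varphi(a/b)$. Both results count exact real operations and divide by numbers that may be arbitrarily small. Without such divisions no bound in $n$ alone exists, but $q$ steps suffice, where $q$ is the largest number of step arguments that vanish together. For definable data and almost all independent shifts of the switching thresholds, minimization over a box is therefore equivalent to a mixed-integer program with at most $n$ binary variables and no new continuous variables.

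**Keywords** Global optimization · Discontinuous functions · Factorable functions · Topological complexity · Mixed-integer reformulation

**Mathematics Subject Classification** 90C26 · 68Q25 · 03C64

## 1 Introduction

Consider the program

$$f^*=\inf_{\mathbf x\in X} f(\mathbf x),\tag{P}$$

where $X\subset\mathbb R^n$ is compact and $f$ is factorable, that is, given by a finite sequence of elementary operations [13]. Wechsung and Barton [16] admit discontinuous $f$ by adding one operation, the step function

$$\pi(z)=\begin{cases}0&\text{if } z\le 0,\\ 1&\text{otherwise.}\end{cases}$$

Their motivation is the size of the usual mixed-integer model, which has a binary variable for every step. Their two design problems have one and two degrees of freedom, yet the corresponding disjunctive models have 168 and 231 binary variables. Steps also cause the main difficulty of their method, since its bounds can fail to converge when several steps switch at one point. They observe that another factorization of the same function may avoid this failure [16, Section 2.4]. This raises a basic question. How many steps does a function need, and how long must a factorization with that many steps be?

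A lower bound comes from the theory of topological complexity initiated by Smale [14]. Hertling [10] showed that the number of comparisons in an algorithm is governed by the *level* of the function computed, which measures how deeply its discontinuities are nested. In the present terms, a function of level $L$ needs $\lceil\log_2L\rceil$ steps. Hertling also showed that his bound is attained if arbitrary continuous functions are available as operations. This leaves the cost open, because those functions may be much harder to evaluate than $f$. Related measures of discontinuity are studied in [5, 18].

Other reductions to logarithmically many discrete decisions are known. Grigoriev [9] determines the signs of a system of polynomials with a number of tests logarithmic in the number of sign vectors. Vielma and Nemhauser [15] model disjunctions with a number of binary variables logarithmic in the number of alternatives. Both counts grow with the size of the model, even in fixed dimension. The closest analogue of the present work is Boolean: Markov [12] proved that $\lceil\log_2(n+1)\rceil$ negations suffice for functions of $n$ bits, and Fischer [8] attained this number with polynomial overhead.

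Three results are proved here.

1. For rational constants and arithmetic operations, $\lceil\log_2(n+1)\rceil$ steps suffice when the absolute value is also allowed. A factorization of size $m$ is converted in polynomial time into one of length $O(n^2m)$ (Theorem 3).
2. For a compact domain of dimension $d$ and o-minimal data, the level is at most $d+1$, and Hertling's bound is attained for every function with length $O((d+1)m+d^3)$. The additional operations are the absolute value, two monotone univariate functions and the quotients of Definition 5 (Theorem 2). For piecewise polynomials with rational constants on a cube, the construction takes polynomial time once the level is given (Theorem 5).
3. Within the class of bounded factorizations used in [16], $q$ steps suffice when at most $q$ step arguments vanish together. The mixed-integer model is preserved exactly (Theorem 4).

Thus, in these models, there is no superpolynomial trade-off between the number of discontinuous operations and the total number of operations. The first two results concern exact real arithmetic. Their factorizations divide by arbitrarily small numbers and are not intended for interval evaluation. The third has no such divisions.

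The starting point is the smoothing of steps proposed by Zang [17]. A fixed smoothing parameter introduces an error. It turns out that if each parameter is computed suitably from the residual left by the previous one, then one of the first $d+1$ parameters gives the exact value, however many steps there are.

Section 2 proves the first two results and Section 3 the third. Section 4 gives examples, and Section 5 concludes. Appendix A contains the polynomial-time version of Theorem 2.

**Notation** The median of three numbers is denoted by $\operatorname{mid}$, and $\operatorname{sat}(z)=\operatorname{mid}(-1,z,1)$. Minima and maxima are understood to be expressed through absolute values. The distance to the empty set is $+\infty$. For a polynomial $P$, $\|P\|_1$ is the sum of the absolute values of its coefficients. Constants in $O(\cdot)$ are absolute.

## 2 Factorizations with the least number of steps

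The lower bound is recalled first. Then the smoothing procedure is analyzed and used to attain that bound. The section ends with explicit constants for arithmetic factorizations.

### 2.1 Factorizations and the level of a function

**Definition 1** Let $X\subset\mathbb R^n$ be nonempty, $n\ge1$. A *factorization* of $f:X\to\mathbb R$ of *length* $m$ is a list of functions $v_1,\dots,v_m$ on $X$ with $v_i=x_i$ for $i\le n$ and $v_m=f$. Each $v_k$ with $k>n$ is either

(a) a *step* $\pi(v_i)$, $i<k$, or

(b) the result of applying to earlier factors an operation that is continuous on its domain. The arguments must lie in that domain for every $\mathbf x\in X$.

The factorization is *bounded* if $X$ is compact and the operations in (b) are constants, sums, products and bounded continuous functions $\varphi:\mathbb R\to\mathbb R$, called *intrinsic functions*.

Suppose that a factorization in the sense of [16] has continuous intrinsic functions apart from $\pi$ and satisfies Assumption 1 of that paper. Restricting each continuous intrinsic function to the interval bound of its argument, and extending it by constants, makes the factorization bounded. Absolute values are available in bounded factorizations in the same way.

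Consider a bounded factorization with $s$ steps. For $\boldsymbol\sigma\in[0,1]^s$, replace the $i$th step by the constant $\sigma_i$. The argument of that step is then denoted by $g_i(\mathbf x,\boldsymbol\sigma)$, and the last factor by $f(\mathbf x,\boldsymbol\sigma)$. Note that $g_i$ depends on $\boldsymbol\sigma$ only through $\sigma_1,\dots,\sigma_{i-1}$. All factors are continuous on $X\times[0,1]^s$. Let $M\ge1$ bound their absolute values there.

**Definition 2** [cf. 10] The *level* $\operatorname{lev}(f)$ is the least $L$ for which there are sets $X=D_0\supset\dots\supset D_L=\emptyset$, closed in $X$, such that the restriction of $f$ to each $D_i\setminus D_{i+1}$ is continuous.

A shortest chain is obtained by setting $D_0^*=X$ and letting $D^*_{i+1}$ be the closure of the set of discontinuities of $f|_{D_i^*}$. Indeed, if $D_i^*\subset D_i$ for some admissible chain, then $f|_{D_i^*}$ is continuous at every point outside $D_{i+1}$, so $D_{i+1}^*\subset D_{i+1}$. This chain is called *canonical*.

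**Lemma 1** [cf. 10] *If $f$ has a factorization with $s$ steps, then $\operatorname{lev}(f)\le2^s$.*

*Proof* Let $\boldsymbol\sigma(\mathbf x)\in\{0,1\}^s$ list the values of the steps. Suppose $\mathbf x^l\to\mathbf x$ in $X$ with $\boldsymbol\sigma(\mathbf x^l)=\boldsymbol\sigma'$ for all $l$. By induction, the factors converge to their values at $\mathbf x$ until a step is reached at which $\boldsymbol\sigma'$ and $\boldsymbol\sigma(\mathbf x)$ differ. If there is no such step, then $f(\mathbf x^l)\to f(\mathbf x)$. Otherwise the argument of the first such step, say the $i$th, converges. It cannot be positive at $\mathbf x$, so $\sigma_i(\mathbf x)=0$ and $\sigma_i'=1$.

Read $\boldsymbol\sigma(\mathbf x)$ as a binary integer $\nu(\mathbf x)$ with the first step as leading digit. Then $\nu$ is lower semi-continuous, and $f$ is continuous on each set on which $\nu$ is constant. The sets $D_i=\{\nu\le2^s-1-i\}$ form the required chain. □

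*Example 1* Let $f(\mathbf x)=\sum_{i=1}^n2^i\pi(x_i)$ on $[-1,1]^n$. Then $D_k^*$ consists of the points with at least $k$ zero coordinates. Indeed, on that set $f$ is locally constant near points with exactly $k$ zeros, and at every other point it jumps when one zero coordinate is increased. Hence $\operatorname{lev}(f)=n+1$, and every factorization has at least $\lceil\log_2(n+1)\rceil$ steps.

### 2.2 Assumptions on $X$ and on the intrinsic functions

**Assumption 1** The set $X$ and the intrinsic functions are definable in one o-minimal expansion of the real field. The dimension of $X$ is denoted by $d$.

This covers semialgebraic $X$ together with analytic functions on compact intervals, absolute values, real powers and $z\log z$ on $[0,1]$. Without the last function the structure can be chosen polynomially bounded [7].

The following standard facts are used [6, 7]. Sets described by first-order formulas over definable sets are definable. Definable maps do not increase dimension, and definable sets of dimension zero are finite. A definable subset of $\mathbb R^p$ of dimension less than $p$ has measure zero. The discontinuities of a definable function on $\mathbb R^p$ form a set of dimension less than $p$. If a definable set $A\subset\mathbb R^p\times\mathbb R$ has dimension at most $p$, then the points of $\mathbb R^p$ with an infinite fiber form a set of dimension less than $p$.

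A *modulus* is a definable increasing homeomorphism of $[0,\infty)$. Compositions, inverses and minima of moduli are moduli. In a polynomially bounded structure, the Łojasiewicz inequality [7] places every modulus between $cz^N$ and $Cz^{1/N}$ on $[0,1]$, for suitable $c,C>0$ and $N\in\mathbb N$.

**Lemma 2** *If $\mu:(0,1]\to(0,1]$ is definable and nondecreasing, there is a modulus $\omega$ with $\omega(z)\le z$ and $\omega(z)<\mu(z)$ on $(0,1]$.*

*Proof* The function $\mu$ is continuous on some $(0,a]$. Take $\omega(z)=\tfrac z2\,\mu(\min\{z,a\})$ and $\omega(0)=0$. □

For $t_0\in(0,1]$ and a modulus $\omega$, define the *horn*

$$H^p(t_0,\omega)=\{\boldsymbol\gamma\in\mathbb R^p:\ 0<\gamma_1\le t_0,\ \ 0<\gamma_{k+1}\le\omega(\gamma_k)\text{ for }k<p\}.$$

Only moduli with $\omega(z)\le z$ on $[0,1]$ are used in horns. The next lemma limits the number of widely separated scales that can occur at one point. It is a counterpart of the classical bound on the rank of a valuation by the transcendence degree [1].

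**Lemma 3** *Every definable set $A\subset\mathbb R^p$ of dimension less than $p$ is disjoint from some horn $H^p(t_0,\omega)$.*

*Proof* For $p=1$ the set is finite. Suppose the claim holds for $p$, and let $A\subset\mathbb R^{p+1}$ have dimension at most $p$. If the fiber of $A$ over $\boldsymbol\gamma\in\mathbb R^p$ is finite, let $h(\boldsymbol\gamma)$ be the least among $1$ and the positive elements of the fiber. Otherwise set $h(\boldsymbol\gamma)=1$. By induction, some horn $H^p(t_0,\omega)$ avoids the points with infinite fibers and the discontinuities of $h$.

For $z\in(0,1]$, the set of points of this horn with $\gamma_p\ge z$ is compact. Let $\mu(z)>0$ be the minimum of $h$ on it, with $\mu(z)=1$ if it is empty. The function $\mu$ is definable and nondecreasing. Lemma 2 gives a modulus $\omega'\le\omega$ with $\omega'<\mu$ on $(0,1]$. A point of $H^{p+1}(t_0,\omega')$ satisfies

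$$0<\gamma_{p+1}<\mu(\gamma_p)\le h(\gamma_1,\dots,\gamma_p),$$

so it is not in $A$. □

### 2.3 Exact smoothing with $d+1$ parameters

Fix a bounded factorization that satisfies Assumption 1.

**Definition 3** For $t>0$, replace every step $\pi(g)$ by the ramp $\operatorname{mid}(0,2g/t-1,1)$. Let $g_i^t(\mathbf x)$ be the argument of the $i$th ramp, and let $y(\mathbf x,t)$ be the last factor. The *residual* is

$$R(\mathbf x,t)=\max\Big\{0,\ \max_i\min\{g_i^t(\mathbf x),\,t-g_i^t(\mathbf x)\}\Big\},\qquad R(\mathbf x,0)=0.$$

The function $y$ is continuous for $t>0$. Since $0\le R\le t/2$, the residual is continuous for $t\ge0$.

**Lemma 4** *Let $t>0$. If $R(\mathbf x,t)=0$, then every smoothed factor equals the original factor at $\mathbf x$. If $R(\mathbf x,t)>0$, then*

$$R(\mathbf x,t)\le g_i(\mathbf x,\boldsymbol\sigma)\le t\quad\text{for some } i \text{ and some }\boldsymbol\sigma\in\{0,1\}^s.$$

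*Proof* If the residual is zero, no ramp has its argument in $(0,t)$. Each ramp then agrees with the step, and the first claim follows by induction on the factors.

Suppose the residual is positive. If some ramp has a value in $(0,1)$, take the first one. All earlier ramps have binary values, so its argument has the form $g_i(\mathbf x,\boldsymbol\sigma)$ with binary $\boldsymbol\sigma$. This argument lies in $(t/2,t)$, which suffices. If all ramps have binary values, every argument has that form, and an index attaining the maximum in $R$ has the required property. □

Let $\Gamma\subset\mathbb R^{d+1}$ be the set of all tuples

$$\big(g_{i_0}(\mathbf x,\boldsymbol\sigma^0),\dots,g_{i_d}(\mathbf x,\boldsymbol\sigma^d)\big)$$

with $\mathbf x\in X$, arbitrary indices and arbitrary binary vectors. It is a finite union of definable images of $X$, so its dimension is at most $d$. By Lemma 3 there are $t_0$ and $\omega$ such that

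$$\Gamma\cap H^{d+1}(t_0,\omega)=\emptyset.\tag{1}$$

**Theorem 1** *Suppose that (1) holds and fix $\mathbf x\in X$. Let $t_1,\dots,t_d\ge0$ and write $r_k=R(\mathbf x,t_k)$. For $k<d$, assume that $t_{k+1}\le\omega(r_k)$ and that $t_{k+1}>0$ whenever $r_k>0$. Then there is a $k^*\le d$ such that*

$$r_k>0\iff k<k^*,\qquad t_k>0\iff k\le k^*,\qquad y(\mathbf x,t_{k^*})=f(\mathbf x).$$

*Proof* Suppose that $r_0,\dots,r_d$ are all positive. Lemma 4 gives a point $(\gamma_0,\dots,\gamma_d)\in\Gamma$ with $r_k\le\gamma_k\le t_k$. Then $\gamma_{k+1}\le\omega(r_k)\le\omega(\gamma_k)$, contrary to (1).

Let $k^*$ be the first index with $r_{k^*}=0$. The parameters up to $t_{k^*}$ are positive, and all later parameters and residuals vanish. Lemma 4 gives the last claim. □

Neither this proof nor that of Lemma 4 uses compactness of $X$.

In Sections 2.4 and 2.5 the choice $t_{k+1}=\omega(r_k)$ is made. The evaluation with parameter $t_k$ is called *round* $k$, and $y_k=y(\mathbf x,t_k)$ when $t_k>0$. The $t_k$ and $r_k$ are continuous functions of $\mathbf x$, and

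$$t_0\ge r_0\ge t_1\ge r_1\ge\cdots.\tag{2}$$

The sets $\{k^*\le k\}=\{r_k=0\}$ are closed, and $f=y_k$ is continuous on $\{k^*=k\}$. Consequently,

$$\operatorname{lev}(f)\le d+1.\tag{3}$$

### 2.4 Conflicts between rounds

The index $k^*$ may take $d+1$ values even when the level is smaller. The canonical chain has the right length, but no short description of its sets is available. It will therefore be used only in the analysis, to bound how often the smoothed values can change significantly. Counting such changes follows the idea of mind changes in computable analysis [5].

**Lemma 5** *Let $L=\operatorname{lev}(f)$. There is a modulus $\rho$ with the following property. For every $\mathbf x\in X$ there are numbers $F_0,\dots,F_{L-1}$ and a nondecreasing function $\ell:[0,1]\to\{0,\dots,L-1\}$ such that*

$$|y(\mathbf x,t)-F_{\ell(b)}|\le b\quad\text{whenever } t\in(0,1] \text{ and } \rho(R(\mathbf x,t))\le b\le t.$$

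*Proof* Let $D_0,\dots,D_L$ be the canonical chain. Its sets are compact and definable. For $b\in(0,1]$, call $a\in(0,1]$ *admissible* if, for all $i<L$, $\mathbf x\in X$, $\mathbf z\in D_i$ and $t\in[b,1]$,

$$\operatorname{dist}(\mathbf x,D_{i+1})\ge b,\quad\|\mathbf x-\mathbf z\|\le a,\quad R(\mathbf x,t)\le a\quad\Longrightarrow\quad|y(\mathbf x,t)-f(\mathbf z)|\le b.\tag{4}$$

An admissible number exists. Otherwise there are counterexamples with a fixed $i$ and $a\to0$, and along a subsequence $\mathbf x^l,\mathbf z^l\to\mathbf x$ and $t^l\to t\ge b$. Then $\mathbf x\in D_i\setminus D_{i+1}$ and $R(\mathbf x,t)=0$. Continuity of $f$ on $D_i\setminus D_{i+1}$ gives $f(\mathbf z^l)\to f(\mathbf x)$. By Lemma 4, $y(\mathbf x^l,t^l)\to y(\mathbf x,t)=f(\mathbf x)$ as well, which is a contradiction.

The supremum of the admissible numbers is a definable nondecreasing function of $b$. By Lemma 2 there is a modulus $\alpha$ such that $\alpha(b)\le b$ and $\alpha(b)$ is admissible for every $b\in(0,1]$. Write $\alpha^j$ for its $j$th iterate, and let $\rho$ be the inverse of $\alpha^L$.

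Given $\mathbf x$, let $\mathbf z_i$ be a point of $D_i$ nearest to $\mathbf x$ for $i<L$. Set

$$F_i=f(\mathbf z_i),\qquad\ell(b)=\max\{i<L:\ \|\mathbf x-\mathbf z_i\|\le\alpha^{L-i}(b)\}.$$

The index $0$ always qualifies, and $\ell$ is nondecreasing. Suppose $\rho(R(\mathbf x,t))\le b\le t$ and put $i=\ell(b)$.

If $b=0$, then $\mathbf z_i=\mathbf x$ and the residual vanishes, so $y(\mathbf x,t)=F_i$. If $b>0$, put $b'=\alpha^{L-i-1}(b)\le b$. Maximality of $i$ gives $\operatorname{dist}(\mathbf x,D_{i+1})\ge b'$. Moreover, $\|\mathbf x-\mathbf z_i\|\le\alpha(b')$ and $R(\mathbf x,t)\le\alpha^L(b)\le\alpha(b')$. Thus (4), applied with $b'$, proves the claim. □

**Definition 4** Put $\varepsilon_k=\rho(r_k)$. Round $k$ is *certified* at $\mathbf x$ if $\varepsilon_k<t_k$. A pair $(k,j)$ of certified rounds with $k<j$ is a *conflict* if $|y_k-y_j|>2\varepsilon_k$. A *chain of $c$ conflicts* is a sequence of conflicts $(k_1,j_1),\dots,(k_c,j_c)$ with $j_\nu\le k_{\nu+1}$ for $\nu<c$.

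**Lemma 6** *At no point of $X$ is there a chain of $\operatorname{lev}(f)$ conflicts.*

*Proof* For a certified round, Lemma 5 gives $|y_k-F_{\ell(\varepsilon_k)}|\le\varepsilon_k$. By (2), both $\varepsilon_k$ and $\ell(\varepsilon_k)$ are nonincreasing along the certified rounds. If $k<j$ and $\ell(\varepsilon_k)=\ell(\varepsilon_j)$, then $|y_k-y_j|\le2\varepsilon_k$. Hence each conflict lowers $\ell$, which can happen at most $\operatorname{lev}(f)-1$ times along a chain. □

### 2.5 Attaining the lower bound

Rounds with $t_k=0$ must be carried out without testing whether $t_k$ vanishes. The following operation permits this.

**Definition 5** The *damped quotient* of a bounded continuous function $\varphi:\mathbb R\to\mathbb R$ is

$$Q_\varphi(a,b,c)=\begin{cases}c\,\varphi(a/b)&\text{if } b>0,\\ 0&\text{if } b=c=0.\end{cases}$$

It is undefined elsewhere. The abbreviation $Q=Q_{\operatorname{sat}}$ is used.

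Since $|Q_\varphi|\le|c|\sup|\varphi|$, this operation is continuous on its domain. The case $b=c$ is the perspective function of $\varphi$.

**Lemma 7** *Let $G_1,\dots,G_{L-1}$ be factors. Suppose that at each point there is a $c^*\in\{0,\dots,L-1\}$ such that $G_c>0$ exactly for $c\le c^*$. Then the indicators of the events $c^*=0,\dots,c^*=L-1$ can be computed with $\lceil\log_2L\rceil$ steps and $O(L)$ constants, sums and products.*

*Proof* Pad the list with zeros so that $L$ is a power of two, and bisect. Suppose the indicators that $c^*$ lies in each dyadic block of a given size are available. Multiply each by $G_c$, where $c$ is the first index in the upper half of its block, and add the products. One step applied to this sum tells which half of the relevant block contains $c^*$. Multiplication by this bit and its complement gives the indicators of the blocks of half the size. □

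**Theorem 2** *Suppose that $f$ has a bounded factorization of length $m$ that satisfies Assumption 1. Then $f$ has a factorization of length $O((d+1)m+d^3)$ with exactly*

$$\lceil\log_2\operatorname{lev}(f)\rceil\le\lceil\log_2(d+1)\rceil$$

*steps, and no factorization of $f$ has fewer. Its other operations are constants, sums, products, absolute values, two moduli, and the damped quotients of $\operatorname{sat}$ and of the original intrinsic functions. In a polynomially bounded structure the moduli can be taken as $cz^N$ and $Cz^{1/N}$.*

*Proof* The inequality is (3), and minimality is Lemma 1. Write $L=\operatorname{lev}(f)$. The construction has three parts.

*Evaluating the rounds.* Given $t\ge0$, compute $t$ times each smoothed factor, with the value $0$ when $t=0$. Variables, constants and sums are immediate. Let $u,u'$ be scaled factors. Their scaled product is $M\,Q(uu',Mt^2,t)$, and the scaled value of an intrinsic function is $Q_\varphi(u,t,t)$.

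If $u=tg$ is the scaled argument of a ramp, then $\zeta=Q(u,t^2,t)$ equals $\operatorname{mid}(-t,g,t)$. The scaled ramp is $\max\{0,2\zeta-t\}$, and its contribution to the residual is $\max\{0,\min\{\zeta,t-\zeta\}\}$. All these expressions are defined and equal to zero at $t=0$.

Thus $O((d+1)m)$ operations, none of them a step, give all $t_k$, $r_k$, $\varepsilon_k$ and $Y_k=t_ky_k$. Here $Y_k=0$ when $t_k=0$.

*Counting conflicts.* For $k<j$, the factor

$$w_{kj}=\max\big\{0,\ \min\{t_k-\varepsilon_k,\ t_j-\varepsilon_j,\ |t_jY_k-t_kY_j|-2t_kt_j\varepsilon_k\}\big\}$$

is positive exactly when $(k,j)$ is a conflict. Set $W_{0,j}=1$ for all $j$. For $1\le c<L$, set $W_{c,0}=0$ and

$$W_{c,j}=\max\Big\{W_{c,j-1},\ \max_{k<j}\min\{W_{c-1,k},w_{kj}\}\Big\},\qquad 1\le j\le d.$$

By induction, $W_{c,j}>0$ exactly when some chain of $c$ conflicts ends no later than round $j$. The recursion takes $O(d^3)$ operations.

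Let $c^*$ be the greatest length of a chain at $\mathbf x$. Lemma 6 gives $c^*<L$. Apply Lemma 7 with $G_c=W_{c,d}$, and use the indicators to form $V_j=W_{c^*,j}$ for all $j$. These are the only steps in the construction.

Two properties of these numbers are needed. First, no round after $k^*$ is certified, so

$$0\le V_j\le V_d,\qquad V_d>0,\qquad V_{k^*}=V_d.\tag{5}$$

Second, round $k^*$ is certified and exact. If $k<k^*$ is certified and $V_k>0$, then $(k,k^*)$ cannot be a conflict, because it would extend a longest chain. For such $k$,

$$|y_k-f(\mathbf x)|\le2\varepsilon_k.\tag{6}$$

*Recovering the value.* Start with $f_{-1}=0$ and $B_{-1}=M$. For $k=0,\dots,d$, compute

$$\begin{aligned}f_k&=f_{k-1}+Q(Y_k-t_kf_{k-1},\ t_kB_{k-1},\ B_{k-1}),\\ B_k&=2\varepsilon_k+2Q(\varepsilon_k,t_k,B_{k-1})+2Q(V_d-V_k,V_d,B_{k-1}).\end{aligned}$$

It is shown by induction that all quotients are defined, that $|f_k-f(\mathbf x)|\le B_k$, and that $B_k>0$ exactly for $k<k^*$. These statements hold for $k=-1$.

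For $k\le k^*$, both $t_k$ and $B_{k-1}$ are positive. Then $f_k$ is the projection of $y_k$ onto $[f_{k-1}-B_{k-1},f_{k-1}+B_{k-1}]$. This interval contains $f(\mathbf x)$, so

$$|f_k-f(\mathbf x)|\le\min\{|y_k-f(\mathbf x)|,\ 2B_{k-1}\}.\tag{7}$$

Let $k<k^*$. Then $B_k\ge2\varepsilon_k>0$. If round $k$ is not certified, or if $V_k=0$, one of the last two terms of $B_k$ equals $2B_{k-1}$, and (7) gives the error bound. Otherwise the bound follows from (6) and (7).

For $k=k^*$, (7) gives $f_k=f(\mathbf x)$, while $\varepsilon_k=0$ and (5) give $B_k=0$. For $k>k^*$, one has $t_k=\varepsilon_k=B_{k-1}=0$. All three quotients are defined and vanish, so $f_k=f_{k-1}$ and $B_k=0$. Hence $f_d=f(\mathbf x)$.

Finally, (1) and Lemma 5 remain true if $\omega$ is decreased and $\rho$ is increased on $[0,1]$. This gives the statement on polynomially bounded structures. □

*Remark 1* The bound in terms of $d$ needs a tameness assumption. Let $\varphi(z)=z\sin(1/z)$ with $\varphi(0)=0$. The function $\pi(|x|)+\pi(|\varphi(x)|)$ on $[-1,1]$ has level $3$, because $D_1^*$ is the zero set of $\varphi$ and $D_2^*=\{0\}$.

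### 2.6 Arithmetic factorizations

A factorization is *arithmetic* if it uses only rational constants, sums, products, divisions and steps. Its *size* is its length plus the number of bits in its constants. For this class, the bound $\lceil\log_2(n+1)\rceil$ is reached without compactness, special moduli or damped quotients.

Write $H_N^p$ for the horn with $t_0=2^{-N}$ and $\omega(z)=z^N$. The next lemma is a form of the familiar fact that rapidly varying sequences avoid the zeros of small integer polynomials; cf. [11].

**Lemma 8** *A nonzero integer polynomial $P$ of total degree less than $N$ with $\|P\|_1\le2^N$ has a constant nonzero sign on $H_N^p$.*

*Proof* Order the exponent vectors of $P$ lexicographically, comparing the last coordinate first, and let $\mathbf a$ be the least. For another exponent vector $\mathbf b$, let $k$ be the last index at which they differ. Then $b_k>a_k$. On the horn, $\boldsymbol\gamma^{\mathbf b}/\boldsymbol\gamma^{\mathbf a}$ is at most $\gamma_1$ if $k=1$, and at most $\gamma_k\gamma_{k-1}^{-(N-1)}\le\gamma_{k-1}$ if $k>1$. In both cases it is at most $2^{-N}$. The absolute values of the other coefficients add up to less than $2^N$, so the term with exponent $\mathbf a$ determines the sign. □

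**Lemma 9** *Consider a factorization of length $m$ on $\mathbb R^n$ that uses only the constants $\pm1$, sums, products and steps. Form $\Gamma$ with $d=n$. If $N=2^K$ with $K\ge2m(n+1)+3$, then $\Gamma\cap H_N^{n+1}=\emptyset$.*

*Proof* For binary $\boldsymbol\sigma$, each $g_i(\cdot,\boldsymbol\sigma)$ is an integer polynomial of degree at most $D=2^m$ and norm at most $T=2^{2^m}$. Let $P_0,\dots,P_n$ be any of these polynomials. Put $E=2((n+1)D)^n$ and seek a nonzero integer polynomial $P$, of degree less than $E$ in each variable, with $P(P_0,\dots,P_n)=0$.

This is a homogeneous linear system with $U=E^{n+1}$ unknowns and at most $((n+1)ED)^n=U/2$ equations. Its coefficients are integers bounded by $S=T^{(n+1)E}$. Siegel's lemma [4, Lemma 2.9.1] states that such a system has a nonzero integer solution with entries bounded by $US$. Since $n+1\le2^m$,

$$\log_2\|P\|_1\le\log_2(U^2S)\le3(n+1)E\,2^m\le6\cdot2^{2m(n+1)}\le N.$$

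Also $\deg P<(n+1)E\le N$. By Lemma 8, $P$ has no zero on the horn, so $(P_0(\mathbf x),\dots,P_n(\mathbf x))$ never lies in it. □

**Theorem 3** *An arithmetic factorization of size $m$ on any set $X\subset\mathbb R^n$ can be converted in polynomial time into a factorization of the same function of length $O(n^2m)$. It uses the constants $\pm1$ and $1/2$, sums, products, absolute values, one division and $\lceil\log_2(n+1)\rceil$ steps. For every $n$, this number of steps is necessary for some function.*

*Proof* Build the integers in the constants from $\pm1$, and carry each factor as a numerator and a nonzero denominator, using $\pi(a/b)=\pi(ab)$. Then $f$ is, on $X$, the quotient of two factors of a factorization of the kind in Lemma 9. Its length is $O(m)$. Choose $N=2^K$ as in that lemma, with $K=O(nm)$.

For $t\in(0,1]$, represent each smoothed factor as $a/b$, where $b$ is a nonnegative integer power of $t$. The pairs for a sum, a product and a ramp are

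$$(ab'+a'b,\ bb'),\qquad(aa',\ bb'),\qquad\big(\operatorname{mid}(0,2a-tb,tb),\ tb\big).$$

They involve no division and can also be computed at $t=0$. If $(a_i,b_i)$ represents the argument of the $i$th ramp, set

$$\widetilde R(\mathbf x,t)=\max\Big\{0,\ \max_i\min\{a_i,\ tb_i-a_i\}\Big\}.$$

For $t\in(0,1]$ one has $0<b_i\le1$. Hence $\widetilde R\le R$, and $\widetilde R$ is positive exactly when $R$ is. At $t=0$ both vanish.

Compute $t_0=2^{-N}$ and $t_{k+1}=\widetilde R(\mathbf x,t_k)^N$ for $k<n$, using $K$ squarings each time. Lemma 9 shows that Theorem 1 applies. Lemma 7, with $G_k=t_k$, then yields $t_{k^*}$ with $\lceil\log_2(n+1)\rceil$ steps. By Lemma 4, one more evaluation at $t_{k^*}>0$ represents every factor exactly. A single division recovers $f$ on $X$.

The length is $O(n(m+K))=O(n^2m)$. Sharpness is Example 1. □

*Remark 2* A polynomial-time decision machine over the reals with rational constants can be unrolled into uniform circuits with sign gates [3]. Theorem 3 therefore shows that, when the absolute value is a primitive, every such problem is decidable in polynomial time with $\lceil\log_2(n+1)\rceil$ comparisons that depend on the $n$ real inputs.

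The absolute value cannot be omitted. With field operations alone, $s$ steps select among at most $2^s$ rational functions. The function of Example 1 takes $2^n$ different constant values on open sets and would need $n$ steps.

## 3 Bounded factorizations and mixed-integer models

In this section the new factorization is required to be bounded as well, so that it stays in the class treated in [16]. This changes the answer. A bounded factorization with $s$ steps selects among $2^s$ functions that are continuous on all of $X$. Hence $f$ has at most $2^s$ limit values at any point. For instance, $\sum_{j=1}^J\pi(x_2-jx_1)$ takes $J+1$ values in every neighborhood of the origin. Its bounded factorizations on $[-1,1]^2$ need at least $\log_2(J+1)$ steps, although $n=2$.

The mixed-integer model of a bounded factorization is

$$\min\ f(\mathbf x,\boldsymbol\sigma)\quad\text{s.t.}\quad(2\sigma_i-1)\,g_i(\mathbf x,\boldsymbol\sigma)\ge0\ \ (i\le s),\quad\mathbf x\in X,\quad\boldsymbol\sigma\in\{0,1\}^s.\tag{MI}$$

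**Definition 6** The *coincidence number* $q$ is the largest number of indices $i$ with $g_i(\mathbf x,\boldsymbol\sigma)=0$ at a feasible point of (MI).

The next result does not need Assumption 1.

**Theorem 4** *Suppose that $f$ has a bounded factorization of length $m$ with coincidence number $q$. Then it has a bounded factorization of length $O((q+1)^2m)$ with $q$ steps, whose additional intrinsic functions are piecewise linear. For each $\mathbf x\in X$, the two models (MI) have the same set of objective values at feasible binary vectors.*

*Proof* By compactness there is a $\delta>0$ such that at most $q$ arguments satisfy $|g_i|<2\delta$ at any feasible point of (MI). Given a list of arguments $g_1,\dots,g_s$, define

$$\Lambda_i=\sum_{j\le i}\operatorname{mid}(0,\,2-|g_j|/\delta,\,1),\qquad\xi_k=\frac{kq}{q+1},$$

$$a_{ik}=\max\{0,\min\{\xi_k-\Lambda_{i-1},\ \Lambda_i-\xi_k\}\}.$$

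Say that step $i$ *owns* the index $k\in\{1,\dots,q\}$ if $a_{ik}>0$. An index has at most one owner, and the indices owned by one step are consecutive.

At a feasible point, $\Lambda_s\le q$. Put $\eta=1/(2q+2)$. If $|g_i|\le\delta$, the interval $[\Lambda_{i-1}+\eta,\Lambda_i-\eta]$ lies in $(0,q)$ and has length $q/(q+1)$. It therefore contains some $\xi_k$ with $1\le k\le q$. Thus

$$|g_i|\le\delta\quad\Longrightarrow\quad a_{ik}\ge\eta\ \text{ for some } k\le q.\tag{8}$$

The new factorization consists of $q+1$ copies of the old one and of steps $\beta_1,\dots,\beta_q$. In copy $k$, the $i$th old step is replaced by

$$\min\Big\{1,\ \frac{\max\{0,g_i\}}\delta+\frac1\eta\sum_{l<k}a_{il}\beta_l\Big\},\tag{9}$$

where $g_i$ and $a_{il}$ are computed within that copy. For $k\le q$, copy $k$ also computes

$$h_k=\sum_ia_{ik}\big[g_i+a_{i,k-1}(2\beta_{k-1}-1)\big],\qquad\beta_k=\pi(h_k).$$

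The second term in the bracket is omitted for $k=1$. The output is the last factor of copy $q+1$. The length is as stated.

Fix a feasible pair $(\mathbf x,\boldsymbol\sigma)$ of the old model. From now on $g_i$, $\Lambda_i$, $a_{ik}$ and ownership refer to this pair. Say that $\boldsymbol\beta\in\{0,1\}^q$ *matches at* $l$ if $l$ has no owner, or if $\beta_l=\sigma_i$ for its owner $i$.

Suppose that $\boldsymbol\beta$ matches at all $l<k$. Then, by induction on $i$, expression (9) in copy $k$ equals $\sigma_i$ whenever $\Lambda_i\le\xi_k$. Indeed, such a step owns only indices below $k$. If $\sigma_i=0$, both summands in (9) vanish. If $\sigma_i=1$, either $g_i\ge\delta$ or (8) applies, and one summand is at least $1$.

It follows that copy $k$ computes the correct arguments up to and including the first $i$ with $\Lambda_i>\xi_k$, or all of them if there is no such $i$. Later steps contribute nothing to $h_k$, since the computed sums $\Lambda_j$ are nondecreasing. Therefore

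$$h_k=\begin{cases}a_{ik}\,[g_i+a_{i,k-1}(2\sigma_i-1)]&\text{if } i \text{ owns } k,\\ 0&\text{if } k \text{ has no owner.}\end{cases}\tag{10}$$

If $\boldsymbol\beta$ matches everywhere, the output is $f(\mathbf x,\boldsymbol\sigma)$, because $\xi_{q+1}=q\ge\Lambda_s$.

Given a feasible $\boldsymbol\sigma$, take the matching $\boldsymbol\beta$ that is zero at indices without an owner. By (10) it is feasible for the new model. If $\boldsymbol\sigma$ lists the true step values at $\mathbf x$, then (10) also gives $\beta_k=\pi(h_k)$ for all $k$. Hence the new factorization computes $f$.

Conversely, let $(\mathbf x,\boldsymbol\beta)$ be feasible for the new model. Define $\boldsymbol\sigma$ successively. If $g_i\ne0$, put $\sigma_i=\pi(g_i)$. If $g_i=0$, put $\sigma_i=\beta_k$ for the first index $k$ owned by $i$. Such an index exists by (8), since every feasible initial segment extends to a feasible vector.

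Induction on $k$ shows that $\boldsymbol\beta$ matches everywhere. Let $i$ own $k$. If $g_i\ne0$, or if $i$ also owns $k-1$, then (10) gives $(2\sigma_i-1)h_k>0$, and feasibility forces $\beta_k=\sigma_i$. Otherwise $\beta_k=\sigma_i$ by construction. The objective value at $\boldsymbol\beta$ is thus $f(\mathbf x,\boldsymbol\sigma)$. □

The bound $q$ is sharp, since the function of Example 1 has $q=n$ and $2^n$ limit values at the origin.

**Corollary 1** *Let $X$ be a box, and consider a bounded factorization of length $m$ that satisfies Assumption 1. Replace its $i$th step $\pi(g)$ by $\pi(g-\theta_i)$. For almost every $\boldsymbol\theta\in\mathbb R^s$, the value of (P) equals that of a mixed-integer program with the original $n$ continuous variables, at most $n$ binary variables and at most $n$ inequality constraints besides $\mathbf x\in X$. Its functions are continuous and have a joint bounded factorization of length $O(n^2m)$ without steps.*

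*Proof* The functions $g_i(\mathbf x,\boldsymbol\sigma)$ do not depend on $\boldsymbol\theta$. If $n+1$ shifted arguments vanish together, the corresponding thresholds lie in one of finitely many definable images of $X$ in $\mathbb R^{n+1}$. These have measure zero, so $q\le n$ for almost every $\boldsymbol\theta$.

Fix a binary $\boldsymbol\sigma$ and put $e_i=2\sigma_i-1$. Let $\phi(\boldsymbol\theta)\in(-\infty,+\infty]$ be the minimum of $f(\mathbf x,\boldsymbol\sigma)$ over $X$ subject to $e_i(g_i(\mathbf x,\boldsymbol\sigma)-\theta_i)\ge0$ for all $i$. This function is lower semi-continuous and nondecreasing in the direction $\mathbf e$. On every line in that direction it has at most countably many jumps. By Fubini's theorem, for almost every $\boldsymbol\theta$,

$$\phi(\boldsymbol\theta)=\lim_{\tau\downarrow0}\phi(\boldsymbol\theta+\tau\mathbf e).$$

A point feasible for $\boldsymbol\theta+\tau\mathbf e$ satisfies the inequalities for $\boldsymbol\theta$ strictly, so its true step values are $\boldsymbol\sigma$. Hence $f^*\le\phi(\boldsymbol\theta)$. This holds for each of the finitely many $\boldsymbol\sigma$, and the true step values are always feasible for (MI). Thus (P) and (MI) have the same value, and Theorem 4 completes the proof. □

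For such thresholds, (P) splits into at most $2^n$ continuous programs in its original variables, whatever the number and nesting of the steps. The convergence assumption on discontinuous factors in [16, Assumption 4] does not arise for these programs.

## 4 Case studies

### 4.1 A staircase

Let $f(x)=\sum_jc_j\pi(x-a_j)$ with finitely many distinct $a_j$. Choose $t_0>0$ smaller than their least spacing, and set

$$t_1=\max\Big\{0,\ \max_j\min\{x-a_j,\ t_0-x+a_j\}\Big\},\qquad t=t_1+t_0\,(1-\pi(t_1)).$$

At most one of the numbers $x-a_j$ lies in $(0,t_0)$. Hence $t>0$, and none of them lies in $(0,t)$. Therefore

$$f(x)=\sum_jc_j\operatorname{mid}\big(0,\ 2(x-a_j)/t-1,\ 1\big).$$

A single step produces all the jumps, including the correct values at the jumps.

### 4.2 Heat exchanger networks

The networks of [16, Section 4.1] have one and two degrees of freedom. On a compact semialgebraic set where the temperature differences are positive, their costs have bounded factorizations that satisfy Assumption 1. By Theorem 2, at most one step is needed for the first network and at most two for the second. These numbers do not change when exchangers or size ranges are added without adding degrees of freedom. On a box in that set, Corollary 1 gives models with at most one and two binary variables for almost all independent shifts of the size limits.

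### 4.3 Discrete-time hybrid systems

The control problem of [16, Section 4.2] has $N$ scalar controls and one mode decision per stage. Each decision depends on the earlier ones. The objective has an arithmetic factorization of size $O(N)$. Theorem 3 converts it into one of length $O(N^3)$ with $\lceil\log_2(N+1)\rceil$ steps.

## 5 Conclusion

For bounded factorizations with o-minimal data, the topological lower bound on the number of steps is attained with polynomial length, using damped quotients and two moduli. The number is at most logarithmic in the dimension of the domain. For arithmetic factorizations, the sharp bound $\lceil\log_2(n+1)\rceil$ is reached in polynomial time with absolute values and one division. If the factorization must remain bounded, the coincidence number takes the place of these bounds, and the mixed-integer model shrinks accordingly.

These are results on representation. Global minimization remains hard for continuous factorable functions, and no claim is made that the new factorizations give tighter relaxations or faster computations in floating-point arithmetic.

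## A Explicit moduli for piecewise polynomial functions

The modulus in Lemma 5 was obtained from the canonical chain, whose description involves repeated closures. Here it is replaced by an explicit root, without computing that chain.

The following form of quantifier elimination is used [2, Theorem 14.16]. Suppose that a formula has one block of $k$ existential quantifiers and $l$ free variables. Suppose also that its integer polynomials have degree at most $D\ge2$ and coefficients of at most $\tau$ bits. Then it is equivalent to a quantifier-free formula whose integer polynomials have degree $D^{O(k)}$ and coefficients of $\tau D^{O(kl)}$ bits. These two bounds do not depend on the number of polynomials.

**Theorem 5** *Let $f$ be given on $[-1,1]^n$ by an arithmetic factorization of size $m$ without divisions. Let an integer $L'$ with $\operatorname{lev}(f)\le L'\le n+1$ also be given. Then a factorization of $f$ of length $O(n^3m)$ with $\lceil\log_2L'\rceil$ steps can be constructed in polynomial time. Its other operations are rational constants, arithmetic operations, square roots and $Q$.*

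*Proof* Clear denominators as in the proof of Theorem 3. The denominator of $f$ is a constant, which does not affect the level. It may thus be assumed that the factorization has length $m$ and only the constants $\pm1$. Then $M=2^{2^m}$ is a valid bound. For a sufficiently large absolute integer constant $C$, put

$$K=Cmn^2,\qquad N=2^K,\qquad t_0=2^{-N},\qquad\omega(z)=z^N,\qquad\rho(z)=2z^{1/N^2}.$$

Each modulus takes $O(K)$ squarings or square roots, and $|z|=\sqrt{z^2}$. Condition (1) holds by Lemma 9.

Apply the construction of Theorem 2 with $L'$ in place of $L$. Its length is $O(n^3m)$. That proof needs only that $\rho$ is a modulus for which Lemma 6 holds. It remains to exclude a chain of $L=\operatorname{lev}(f)$ conflicts for the present $\rho$.

Suppose that such a chain exists at some point. List its distinct rounds as $k_1<\dots<k_p$, where $p\le n+1$. Its conflicts are the pairs $(k_\nu,k_{\nu+1})$ for $\nu$ in a set $I$ of cardinality $L$. Let $A$ be the set of $(b_1,a_1,\dots,b_p,a_p)\in\mathbb R^{2p}$ for which there are $\mathbf x\in X$ and $\tau_1,\dots,\tau_p\in(0,1]$ with

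$$\tau_\nu\ge b_\nu,\quad R(\mathbf x,\tau_\nu)\le a_\nu\quad(\nu\le p),\qquad|y(\mathbf x,\tau_\nu)-y(\mathbf x,\tau_{\nu+1})|>2b_\nu\quad(\nu\in I).$$

Once a linear piece of every ramp is fixed, each smoothed factor is an integer polynomial in $\mathbf x$ and $1/t$. Its degree and the bit size of its coefficients are $2^{O(m)}$. Take the disjunction over the pieces and clear the positive denominators. Quantifier elimination then describes $A$ by polynomials of degree and bit size $2^{O(mn^2)}$. For large $C$, all the nonzero ones satisfy the hypotheses of Lemma 8. Hence the horn $H_N^{2p}$ is either contained in $A$ or disjoint from $A$. Both alternatives are now ruled out.

Let $\rho_0$ be the modulus of Lemma 5. Choosing coordinates successively gives a point of the horn with $\rho_0(a_\nu)\le b_\nu$ for all $\nu$. If it belonged to $A$, Lemma 5 would give $|y(\mathbf x,\tau_\nu)-F_{\ell(b_\nu)}|\le b_\nu$. The $b_\nu$ decrease, so $\ell(b_\nu)$ would be nonincreasing and would drop at each of the $L$ indices in $I$. This is impossible. Thus the horn is not contained in $A$.

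Now take $\tau_\nu=t_{k_\nu}$ from the assumed chain. Put $e_\nu=\varepsilon_{k_\nu}$ for $\nu<p$, and $e_p=\tau_p$. All these rounds are certified, and $r_{k_\nu}\ge\tau_{\nu+1}>0$ for $\nu<p$ by (2). Hence $0<e_\nu\le\tau_\nu\le1$. Set

$$b_\nu=(e_\nu/2)^N,\qquad a_\nu=b_\nu^N.$$

Then $b_\nu\le e_\nu$, and $a_\nu\ge r_{k_\nu}$ with equality for $\nu<p$. This point therefore lies in $A$. Moreover, $b_1\le2^{-N}$ and

$$b_{\nu+1}\le\tau_{\nu+1}^N\le r_{k_\nu}^N=a_\nu^N,$$

so it also lies in the horn. Thus the horn is not disjoint from $A$, and the assumed chain cannot exist. □
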